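# Persistence landscapes of log-concave samples of fixed size: sharp dimension-free dependency on the covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norms of persistence landscapes are used to monitor multivariate data, and their mean responds to the covariance matrix. We determine this response, up to factors depending only on $N$, for Vietoris–Rips complexes of $N$ independent points from any log-concave distribution in any dimension. Let $\theta_1\ge\theta_2\ge\cdots$ be the covariance eigenvalues, with $\theta_2>0$, and let $t$ and $s$ be the $\ell^1$- and $\ell^2$-norms of $(\theta_2,\theta_3,\dots)$. For $r\ge1$ and $N\ge2r+2$, an $r$-dimensional hole occurs with probability of order $\min(1,s/\theta_1)^{r+1/2}$. The mean $p$-norm has the order of this probability times $(s/\sqrt t)^{1+1/p}$. The main step is the lower bound, which uses the recent variance inequality for quadratic forms of log-concave vectors and, up to the constant, implies it. As a consequence, for fixed $N$, correlation can raise the mean $L^1$-norm of $m$ standardized normal variables by a factor of order $m$, and no more. Without log-concavity, the largest mean $L^1$-norm for loops has order $\min(\theta_1,t)$.

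**Keywords:** topological data analysis, persistence landscapes, log-concave distributions, covariance spectrum

## 1. Introduction

Persistence landscapes turn the holes of a point cloud into functions, whose norms can be averaged and followed over time; see Bubenik (2015). Since Gidea and Katz (2018), these norms have been computed on short windows of multivariate returns as indicators of market stress. To interpret them, one needs to know how much of their value the covariance matrix already determines.

Aromi et al. (2021) studied this question for a sample of $N$ independent points. Let $\theta_1\ge\dots\ge\theta_m$ be the covariance eigenvalues. Their Theorem 7 bounds the mean $L^1$-norm for loops by $C_N\theta_2$ when $m=2$. Their Remarks 9 and 10 state that the same bound holds for every $m$, and that $\theta_{r+1}$ controls the $r$-dimensional holes. They conclude that growing covariance lowers the mean norm. They give no lower bound, and none holds for all distributions, since a law with three atoms never produces a loop.

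In this paper, we prove a lower bound for all log-concave distributions, together with a matching upper bound. Assume $\theta_2>0$ and put

$$
t=\sum_{j\ge2}\theta_j,\qquad s=\Big(\sum_{j\ge2}\theta_j^2\Big)^{1/2},\qquad \kappa=\min\Big(1,\frac s{\theta_1}\Big),\qquad \ell=\frac s{\sqrt t}. \tag{1}
$$

For $r\ge1$, $N\ge2r+2$ and $1\le p\le\infty$, Theorem 6 shows that the Vietoris–Rips landscape $\Lambda_r$ in degree $r$ satisfies

$$
\mathrm P(\Lambda_r\ne0)\asymp\kappa^{r+1/2},\qquad \mathrm E\|\Lambda_r\|_p\asymp\kappa^{r+1/2}\,\ell^{1+1/p}.
$$

The constants depend on $N$, but not on the dimension, the spectrum or the log-concave law. Thus the dependency on the covariance matrix cannot be improved for any member of this class.

The formula separates two effects of correlation. One dominant factor suppresses holes through $\kappa$. Without such a factor, the mean $L^1$-norm has order $\operatorname{Tr}\Sigma^2/\operatorname{Tr}\Sigma$, which *grows* with the squared covariances. We also find that Remark 10 of Aromi et al. (2021) fails already for normal samples. Their Remark 9 holds, up to the constant, for log-concave laws, but fails in general.

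The closest other results concern upper bounds or special distributions. Balitskiy et al. (2024) bound the lengths of bars by geometric widths. Hiraoka et al. (2024) show that, for fixed $N$ and noise with i.i.d. coordinates, Vietoris–Rips bars of positive degree have length $O_{\mathrm P}(1)$ as $m\to\infty$. Gaussian approximations of Gram matrices, as in Bubeck and Ganguly (2018) and Brennan et al. (2022), require a large effective dimension, while pointwise density bounds deteriorate as $m$ grows. Neither tool covers a spectrum such as $\theta_j=1/j$.

Our main new ingredient, Proposition 5, prescribes the pairwise distances of a log-concave sample up to a common shift of their squares. It does so with a probability independent of the dimension. The use of isolated cross-polytopes to create holes follows Kahle (2011).

Section 2 gives the background. Section 3 proves the two-sided estimate. Section 4 applies it to correlated variables and treats arbitrary distributions. Section 5 concludes.

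## 2. Background

### 2.1 Holes and landscapes

The Vietoris–Rips complex of $N$ points at scale $\epsilon$ is the clique complex of the graph joining points at distance at most $\epsilon$. Homology is taken over any fixed field. In degree $r\ge1$, persistent homology consists of at most $2^N$ bars $[b,d)$. Let $\operatorname{pers}_r$ be the largest value of $d-b$, or zero if there is no bar.

**Definition 1** *Let $\lambda_k(x)$ be the $k$-th largest of the numbers $\max(0,\min(x-b,d-x))$ over the bars of degree $r$, or zero if there are fewer than $k$ bars. The landscape is $\Lambda_r=(\lambda_k)_{k\ge1}$. As in Aromi et al. (2021), $\|\Lambda_r\|_p=\sum_k\|\lambda_k\|_p$.*

The function attached to one bar has $p$-norm between $(d-b)^{1+1/p}/4$ and $(d-b)^{1+1/p}/2$. Hence

$$
\tfrac14\operatorname{pers}_r^{1+1/p}\le\|\Lambda_r\|_p\le4^N\operatorname{pers}_r^{1+1/p}. \tag{2}
$$

The norm $(\sum_k\|\lambda_k\|_p^p)^{1/p}$ also satisfies (2), so our results apply to it too.

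If a clique complex has $H_r\ne0$, where $r\ge1$, choose a minimal set of vertices spanning a subcomplex with $H_r\ne0$. We call this a *minimal subcomplex*. By the Mayer–Vietoris sequence, each of its vertex links has $\tilde H_{r-1}\neq0$. This has two consequences.

**(H1)** If every nonempty induced subgraph has a vertex whose neighbors form a clique, then $H_r=0$ for all $r\ge1$.

**(H2)** A clique complex with $\tilde H_j\ne0$, where $j\ge0$, has $j+1$ pairwise disjoint non-edges.

Statement (H2) is clear for $j=0$. For $j\ge1$, take a vertex of a minimal subcomplex. By induction its link has $j$ disjoint non-edges. The vertex itself has a non-neighbor, because a cone is acyclic.

### 2.2 Log-concave distributions

A random vector is log-concave if it has a log-concave density on the affine hull of its support. Normal laws and uniform laws on convex bodies are examples. A vector is isotropic if it has mean zero and identity covariance. We use four known facts.

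**(F1)** Linear images, products and restrictions to convex sets preserve log-concavity. If $Z$ is log-concave, $A$ is a convex set and $q$ is a convex function, then $\tau\mapsto\mathrm P(Z\in A,\ q(Z)\le\tau)$ is log-concave. See Prékopa (1973).

**(F2)** There are $c_k,C_k>0$ such that every isotropic log-concave density $\varphi$ on $\mathbb R^k$ satisfies
$$c_k\mathbf 1_{\{|z|\le c_k\}}\le\varphi(z)\le C_ke^{-c_k|z|}.$$
See Lovász and Vempala (2007) and Kim and Samworth (2016).

**(F3)** If $Z$ is log-concave and $Q$ is a polynomial of degree at most two with $\mathrm EQ(Z)^2>0$, then for $a\ge1$ and $\varepsilon>0$,
$$(\mathrm E|Q(Z)|^a)^{1/a}\le C_a\mathrm E|Q(Z)|,\qquad \mathrm P\big(|Q(Z)|\le\varepsilon(\mathrm EQ(Z)^2)^{1/2}\big)\le C\sqrt\varepsilon.$$
The constants do not depend on the dimension. See Carbery and Wright (2001).

**(F4)** If $Z$ is centered and log-concave with covariance $S$, then
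$$\operatorname{Var}|Z|^2\le8\operatorname{Tr}S^2.$$

The last fact is Theorem 1.2 of Letwin (2026), applied to the form $\langle Sx,x\rangle$. It extends the isotropic thin-shell theorem of Klartag and Lehec (2025). With another absolute constant, it also follows from the Kannan–Lovász–Simonovits inequality; see Bizeul et al. (2026).

## 3. Mean values of $p$-norms for log-concave distributions

Let $X_1,\dots,X_N$ be independent copies of a log-concave vector $X$ with covariance $\Sigma$ and $\theta_2>0$. We assume $r\ge1$ and $N\ge k:=2r+2$. Unless stated otherwise, the constants $c,C>0$ and those in $\lesssim$ and $\asymp$ depend only on $N$.

We may assume that $X$ is centered and that $\Sigma$ is diagonal and nonsingular. Write
$$X=(\sqrt{\theta_1}\,u,\ Y),$$
where $u$ has variance one and density $f$, and $Y$ has covariance $\Sigma'=\operatorname{diag}(\theta_2,\dots,\theta_m)$. For every linear form $\eta$ of $Y$ with variance one, the pair $(u,\eta)$ is isotropic and log-concave. Finally, put
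$$Q_{ij}=|Y_i-Y_j|^2-2t.$$
By (F4), $\mathrm E(|Y|^2-t)^2\le8s^2$ and $\mathrm EQ_{ij}^2\le32s^2$ for $i\ne j$.

### 3.1 The upper bound

We first consider point clouds whose squared distances are close, after a shift, to those of points on a line.

**Proposition 2** *Let $z_1,\dots,z_N$ be points of a Euclidean space. Suppose that $x_1,\dots,x_N\in\mathbb R$ and $D,\Delta\ge0$ satisfy*
$$\big||z_i-z_j|^2-D-(x_i-x_j)^2\big|\le\Delta\qquad(i\ne j).$$

*(a) Every bar of positive degree has $d^2-b^2\le2\Delta$. If $D>0$, then $d-b\le2\Delta/\sqrt D$.*

*(b) If there is a bar of degree $r\ge1$, then there are disjoint index sets $I,J$, each of size $r+1$, such that*
$$W_{I,J}(x):=\max(\operatorname{diam}x_I,\operatorname{diam}x_J)\cdot\operatorname{diam}x_{I\cup J}\le8\Delta.$$

**Proof** (a) This is the usual interleaving argument. The graph defined by $(x_i-x_j)^2\le b^2-D+\Delta$ lies between the Rips graphs at squared scales $b^2$ and $b^2+2\Delta$. It satisfies (H1), as one sees by taking the leftmost vertex. Therefore $d^2\le b^2+2\Delta$.

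If $\Delta\le D/2$, then $b^2\ge D/2$ and $d-b\le\Delta/b\le2\Delta/\sqrt D$. Otherwise $d-b\le\sqrt{2\Delta}\le2\Delta/\sqrt D$.

(b) Take a squared scale $v$ with $H_r\ne0$ and work in a minimal subcomplex. Put
$$\alpha=\sqrt{(v-D-\Delta)_+},\qquad\beta=\sqrt{v-D+\Delta}.$$
Edges have $|x_i-x_j|\le\beta$, non-edges have $|x_i-x_j|\ge\alpha$, and $\beta^2-\alpha^2\le2\Delta$.

Let $i_0$ be a leftmost vertex, and translate so that $x_{i_0}=0$. By (H2), its link contains $r$ disjoint non-edges $\{i_a,j_a\}$, $1\le a\le r$. All their coordinates lie in $[0,\beta]$, so we can label them with
$$x_{i_a}\in[0,\beta-\alpha],\qquad x_{j_a}\in[\alpha,\beta].$$

The link of $i_1$ is not a cone with apex $i_0$. Hence $i_1$ has a neighbor $j_0\ne i_0$ that is not adjacent to $i_0$. This vertex differs from all those already chosen, and $x_{j_0}\in[\alpha,2\beta-\alpha]$. For $I=\{i_0,\dots,i_r\}$ and $J=\{j_0,\dots,j_r\}$ we obtain
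$$W_{I,J}(x)\le2(\beta-\alpha)\cdot2\beta\le4(\beta^2-\alpha^2)\le8\Delta.\qquad∎$$

**Proposition 3** *For $0\le a\le2$,*
$$\mathrm E\big[\operatorname{pers}_r^a\,\mathbf 1_{\{\Lambda_r\ne0\}}\big]\lesssim\kappa^{r+1/2}\ell^a.$$

**Proof** Let $\delta=\max_{i\ne j}|Q_{ij}|/s$. Apply Proposition 2 with $x_i=\sqrt{\theta_1}u_i$, $D=2t$ and $\Delta=s\delta$. Part (a) gives $\operatorname{pers}_r\le\sqrt2\,\ell\delta$, so it suffices to prove
$$\mathrm E\big[(1+\delta)^2\mathbf 1_{\{\Lambda_r\ne0\}}\big]\lesssim\kappa^{r+1/2}. \tag{3}$$

If $\kappa=1$, this follows from $\mathrm E\delta^2\lesssim1$. Otherwise $\kappa=s/\theta_1$. Writing $\mathbf u=(u_1,\dots,u_N)$, part (b) gives
$$\mathbf 1_{\{\Lambda_r\ne0\}}\le(1+8\delta)^k\sum_{I,J}\big(1+W_{I,J}(\mathbf u)/\kappa\big)^{-k}. \tag{4}$$

We claim that there is a function $g\ge1$ with $\mathrm Eg(u)^k\lesssim1$ and
$$\mathrm E\big[(1+\delta)^{k+2}\mid\mathbf u\big]\lesssim\prod_{i=1}^Ng(u_i). \tag{5}$$
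To see this, expand $Q_{ij}=(|Y_i|^2-t)+(|Y_j|^2-t)-2\langle Y_i,Y_j\rangle$. For the first two terms, put
$$g_1(u)=s^{-(k+2)}\,\mathrm E\big[\,\big||Y|^2-t\big|^{k+2}\mid u\big].$$
Jensen's inequality, (F3) and (F4) give $\mathrm Eg_1(u)^k\lesssim1$.

For the last term, let $\eta$ be a linear form of $Y$ with variance one. By (F2), $\mathrm E[\eta^2\mid u]\le T^2+Ce^{-cT}/f(u)$ for every $T\ge0$. Choosing $T=c^{-1}\log_+(1/f(u))$, we get
$$\mathrm E[YY^\top\mid u]\preceq g_2(u)\Sigma',\qquad g_2(u)=C\big(1+\log_+^2(1/f(u))\big).$$
All moments of $g_2(u)$ are bounded, because $f\log_+^b(1/f)\le C_b\sqrt f$ and $\int\sqrt f\le C$. It follows that
$$\mathrm E[\langle Y_i,Y_j\rangle^2\mid\mathbf u]\le g_2(u_i)g_2(u_j)s^2.$$
Given $\mathbf u$, the pair $(Y_i,Y_j)$ is log-concave, so (F3) bounds the higher conditional moments. This proves (5) with $g=1+g_1+g_2^{(k+2)/2}$.

Now fix $I$ and $J$. The function $W=W_{I,J}$ depends only on the differences of $k$ coordinates. Set one coordinate in $I$ equal to zero, and regard $W$ as a function on $\mathbb R^{k-1}$. Hölder's inequality in the common translation variable gives
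$$\mathrm E\Big[(1+W(\mathbf u)/\kappa)^{-k}\prod_ig(u_i)\Big]\lesssim\|fg\|_k^k\int_{\mathbb R^{k-1}}(1+W/\kappa)^{-k}.$$
Here $\|fg\|_k^k\le\|f\|_\infty^{k-1}\mathrm Eg(u)^k\lesssim1$. Since $W$ is homogeneous of degree two, the integral equals $\kappa^{(k-1)/2}\int(1+W)^{-k}$.

It remains to check that this last integral is finite. Let $y$ be one coordinate in $J$. On $\{W\le1\}$, both groups have diameter at most $\min(1,1/|y|)$. Hence
$$\operatorname{vol}\{W\le1\}\lesssim\int_{\mathbb R}\min(1,1/|y|)^{2r}\,dy<\infty.$$
By homogeneity, $\operatorname{vol}\{W\le T\}\lesssim T^{(k-1)/2}$, so the integral converges. As $(k-1)/2=r+1/2$, inequalities (4) and (5) yield (3). ∎

### 3.2 Prescribing the distances of a sample

We need a weak form of the small-ball estimate of Paouris (2012), which has a short direct proof.

**Proposition 4** *Let $V$ be centered and log-concave, with covariance eigenvalues $\mu_1\ge\mu_2\ge\cdots$. If $\sum_{j\ge L}\mu_j\ge\omega^2>0$, then $\mathrm P(|V|\le\nu)\le C_{L,\omega}\nu^L$ for all $\nu>0$.*

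**Proof** Write $V$ in principal coordinates $V^{(j)}$. Given signs $\sigma_j=\pm1$, define a vector $T\in\mathbb R^L$ by
$$T_a=\sum_{j\equiv a\ (\mathrm{mod}\ L)}\sigma_jV^{(j)}.$$
Its coordinates are uncorrelated. Since the $\mu_j$ decrease, each has variance at least $\omega^2/L$. By (F1) and (F2), $\mathrm P(|T|\le2\nu)\le C_{L,\omega}\nu^L$.

Now choose the signs independently at random. The average of $|T|^2$ over the signs is $|V|^2$. Thus $|V|\le\nu$ implies $|T|\le2\nu$ for at least three quarters of the choices, and the claim follows. ∎

**Proposition 5** *Fix $n\ge2$, $0<\varepsilon<1$ and $M\ge1$. Let $e_1,\dots,e_n$ be unit vectors in $\mathbb R^2$, not necessarily distinct. Let $Z_1,\dots,Z_n$ be independent with a log-concave law $\mu$ and nonsingular covariance $S$. Define $\theta_j$ and $s$ from $S$, and assume $\theta_1\le Ms$. Then there are deterministic numbers $h$ and $D$, with*
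$$cs\le h\le Cs,\qquad D\le2\operatorname{Tr}S+Cs,$$
*such that, with probability at least $c$,*
$$\big||Z_i-Z_j|^2-D-h|e_i-e_j|^2\big|\le\varepsilon h\qquad\text{for all }i\ne j. \tag{6}$$
*The constants depend only on $n$, $\varepsilon$ and $M$.*

**Proof** Center $\mu$ and rescale so that $\operatorname{Tr}S^2=1$. Then $\theta_1\le1$ and $(1+M^2)^{-1}\le s^2\le1$. Put
$$L=30n^2+1,\qquad K=2n+L.$$
We distinguish two cases by a small constant $\omega>0$, which is chosen in the first case.

*Case 1: $\sum_{j>K}\theta_j^2\le\omega^2$.* We require $\omega^2\le(1+M^2)^{-1}/2$, so that $\theta_2^2\ge s^2/(2K)$. Write $Z=(U,V)$, where $U$ consists of the first $\min(K,m)$ principal coordinates. Regard the $e_i$ as vectors in the plane of the first two.

Apply (F2) to the standardization of $U$. Since $\theta_2\ge c$ and every $\theta_j\le1$, there are constants $h,c_1>0$, independent of $\omega$, such that
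$$\mathrm P\big(|U_i-\sqrt h\,e_i|\le\varepsilon\sqrt h/20\ \text{ for all }i\big)\ge c_1.$$
On this event, $\big||U_i-U_j|^2-h|e_i-e_j|^2\big|\le\varepsilon h/2$.

Let $D=2\sum_{j>K}\theta_j$. By (F4), $\mathrm E(|V_i-V_j|^2-D)^2\le32\omega^2$. We fix $\omega$ so small that, by Chebyshev's inequality, all these deviations are at most $\varepsilon h/2$ outside an event of probability $c_1/2$. This proves (6) in Case 1.

*Case 2: $\sum_{j>K}\theta_j^2>\omega^2$.* We choose the points one at a time, prescribing their inner products and keeping their norms in one narrow window. The condition on the norm is not convex, and the main task is to find a window that works at every step.

Let $\nu>0$ be sufficiently small in terms of $n,\varepsilon,\omega$, and put
$$h=\nu^{4n},\qquad\zeta=\varepsilon h/4,\qquad\gamma=\nu^{10n^2}.$$
The constants in Steps 1 to 3 do not depend on $\nu$.

Write $\tilde z=S^{1/2}z$. Call a sequence $(z_1,\dots,z_j)$, with $0\le j\le2n$, a *frame* if, for each $i$,
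$$|\tilde z_i|\le1/\nu,\qquad\operatorname{dist}\big(\tilde z_i,\operatorname{span}(\tilde z_1,\dots,\tilde z_{i-1})\big)\ge\nu.$$
Every subsequence of a frame is a frame. A *cell* over this frame is a convex set
$$A=\{x:|\langle x,z_i\rangle-y_i|\le\zeta\ \text{ for }1\le i\le j\},\qquad\text{where }|y_i|\le h.$$

*Step 1: a random point extends any frame of length less than $2n$, except with probability $C\nu^L$.* The vector $\tilde Z$ has covariance $S^2$, so $\mathrm E|\tilde Z|^2=1$. By (F3), $\mathrm P(|\tilde Z|>1/\nu)\le C\nu^L$.

Next, project $\tilde Z$ onto the orthogonal complement of the $\tilde z_i$. By interlacing, the covariance eigenvalues of the projection satisfy $\mu_j\ge\theta_{j+2n}^2$. Hence $\sum_{j\ge L}\mu_j\ge\omega^2$, and Proposition 4 applies.

*Step 2: every cell has measure at least $3\gamma$.* This is clear for $j=0$. For $j\ge1$, the centered log-concave vector $(\langle Z,z_i\rangle)_{i\le j}$ has covariance $\Gamma=(\langle\tilde z_i,\tilde z_{i'}\rangle)$. The definition of a frame gives
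$$\nu^{2j}\le\det\Gamma\le\nu^{-2j},\qquad\|\Gamma\|\le j\nu^{-2}.$$
The least eigenvalue of $\Gamma$ is therefore at least $c\nu^{8n-2}$. So $\Gamma^{-1/2}$ maps the cube $[-2h,2h]^j$ into a ball of radius $C\nu$ about the origin. By (F2), the density of the vector is at least $c\nu^j$ on this cube. Thus
$$\mu(A)\ge c(\zeta\nu)^j\ge c\nu^{8n^2+2n}\ge3\gamma.$$

*Step 3: a common window for the norms.* Let $q(x)=|x|^2-\operatorname{Tr}S$. The variable $q(Z)$ has no atoms, and $\mathrm Eq(Z)^2\le8$ by (F4). For each cell $A$ over a frame of length at most $n$, choose $\tau(A)$ with
$$\mu\big(A\cap\{q\ge\tau(A)\}\big)=\gamma.$$
Step 2 and Chebyshev's inequality give $|\tau(A)|\le T:=\sqrt{8/\gamma}$. Put
$$\tau_0=\inf_A\tau(A),\qquad\tau_1=\tau_0+\zeta/2,\qquad\tau_2=\tau_0+\zeta.$$
Fix one such cell $A^*$ with $\tau(A^*)\le\tau_1$, and let $F^*$ be its frame.

Suppose that $F$ has length at most $n$ and that the concatenation $(F^*,F)$ is a frame. We claim that every cell $A$ over $F$ satisfies
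$$w:=\mu\big(A\cap\{\tau_0\le q\le\tau_2\}\big)\ge2\gamma^3. \tag{7}$$

Let $G(\tau)=\mu(A\cap\{q\le\tau\})$. The intersection $A\cap A^*$ is itself a cell, so its measure is at least $3\gamma$. At most $\gamma$ of this measure lies in $\{q\ge\tau_1\}$. Hence $G(\tau_1)\ge2\gamma$. In the other direction, $\tau(A)\ge\tau_0$ gives $\mu(A)-G(\tau_0)\ge\gamma$.

We may assume $w\le\gamma/2$, so that $\mu(A)-G(\tau_2)\ge\gamma/2$. Since $\mu\{q>2T\}\le\gamma/4$, we have $\tau_2<2T$ and
$$\log G(2T)-\log G(\tau_2)\ge G(2T)-G(\tau_2)\ge\gamma/4.$$
By (F1), $\log G$ is concave. As $2T-\tau_2\le3T$, its average slope on $[\tau_1,\tau_2]$ is at least $\gamma/(12T)$. Consequently
$$w\ge G(\tau_1)\big(\log G(\tau_2)-\log G(\tau_1)\big)\ge\frac{\gamma^2\zeta}{12T}\ge\frac{\gamma^{5/2}\zeta}{34}\ge2\gamma^3.$$
The last inequality holds for small $\nu$ because $4n<5n^2$. This proves (7).

*Step 4: choosing the points.* Call the $j$-th point successful if $(F^*,Z_1,\dots,Z_j)$ is a frame and
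$$\tau_0\le q(Z_j)\le\tau_2,\qquad\big|\langle Z_j,Z_i\rangle-h\langle e_i,e_j\rangle\big|\le\zeta\quad(i<j).$$
Given successful earlier points, Steps 1 and 3 show that this has probability at least $2\gamma^3-C\nu^L$. Since $\nu^L=\nu\gamma^3$, that is at least $\gamma^3$ for small $\nu$.

All $n$ points are therefore successful with probability at least $\gamma^{3n}$. On that event, (6) holds with $D=2\operatorname{Tr}S+2\tau_0-2h$, because the error is at most $4\zeta=\varepsilon h$. Finally, $D\le2\operatorname{Tr}S+2T$. ∎

### 3.3 The dependency on the covariance matrix

**Theorem 6** *Let $X$ be log-concave in $\mathbb R^m$ with $\theta_2>0$, and define $\kappa$ and $\ell$ by (1). Let $r\ge1$, $N\ge2r+2$ and $1\le p\le\infty$. The Vietoris–Rips landscape of $N$ independent copies of $X$ satisfies*
$$\mathrm P(\Lambda_r\ne0)\asymp\kappa^{r+1/2},\qquad\mathrm E\|\Lambda_r\|_p\asymp\kappa^{r+1/2}\ell^{1+1/p},$$
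*with constants depending only on $N$.*

**Proof** The upper bounds follow from (2) and Proposition 3. For the lower bounds, it suffices to show that
$$\mathrm P(\operatorname{pers}_r\ge c\ell)\ge c\kappa^{r+1/2}. \tag{8}$$

Let $e_1,\dots,e_k$ be the vertices of a regular polygon with $k=2r+2$ sides inscribed in the unit circle, and let $e_i=e_1$ for $i>k$. Put $\varepsilon=\sin^2(\pi/k)$. Antipodal vertices have squared distance $4$, and all other pairs have squared distance at most $4-4\varepsilon$.

Suppose that $n\ge k$ points satisfy (6). At every squared scale in
$$\big[D+(4-3\varepsilon)h,\ D+(4-\varepsilon)h\big), \tag{9}$$
their non-edges are exactly the antipodal pairs. Their complex is a join of $r+1$ factors, each a union of two disjoint simplices, so it is homotopy equivalent to $S^r$. If $h\asymp s$ and $D\lesssim t$, then, using $s\le t$, they carry a bar of length at least
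$$\frac{\varepsilon h}{\sqrt{D+4h}}\gtrsim\ell. \tag{10}$$

Let $\kappa_0>0$ be a small constant, chosen below in terms of $N$. If $\kappa\ge\kappa_0$, apply Proposition 5 to the whole sample with $M=1/\kappa_0$. Since $\operatorname{Tr}\Sigma\le t+s/\kappa_0\lesssim t$, inequality (10) gives (8).

Assume now that $\kappa<\kappa_0$. We place $k$ points in a thin slab and the other points far from it. By (F2), there is an absolute constant $c_0>0$ such that every pair $(u,\eta)$ as above has density at least $c_0$ on $[-c_0,c_0]^2$. This density is also at most $Ce^{-c|\eta|}$.

Choose $\asymp\kappa^{-1/2}$ disjoint intervals $B\subset[0,c_0]$ of length $\sqrt\kappa$. Each has $\mathrm P(u\in B)\asymp\sqrt\kappa$. Let $u_B$ be the left endpoint of $B$, and put $v=(u-u_B)/\sqrt\kappa$. Given $u\in B$, the density of $(v,\eta)$ is at least $c$ on $[0,1]\times[-c_0,c_0]$ and at most $Ce^{-c|\eta|}$ on $[0,1]\times\mathbb R$.

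The first coordinate of $X$ equals a constant plus $\sqrt s\,v$. Hence the conditional covariance $S_B$ of $X$ satisfies
$$c\operatorname{diag}(s,\Sigma')\preceq S_B\preceq C\operatorname{diag}(s,\Sigma'),\qquad\mathrm E[YY^\top\mid u\in B]\preceq C\Sigma', \tag{11}$$
with absolute constants. Since $\mathrm E\big||Y|^2-t\big|\le\sqrt8\,s$, at least half of the intervals also satisfy
$$\mathrm E\big[\,\big||Y|^2-t\big|\mid u\in B\big]\le Cs. \tag{12}$$

Fix an interval satisfying (12), and condition on the event
$$\mathcal E_B=\{u_1,\dots,u_k\in B,\ \ u_{k+1},\dots,u_N\in[-c_0,-c_0/2]\}.$$
It has probability $\gtrsim\kappa^{k/2}$, and the points remain independent. By (11), the largest eigenvalue of $S_B$ and the $\ell^2$-norm of its other eigenvalues both have order $s$. By (12), $\operatorname{Tr}S_B\le t+Cs$. So Proposition 5 applies to the first $k$ points with an absolute value of $M$. They satisfy (6), with $h\asymp s$ and $D\le2t+Cs$, with conditional probability at least some $c_1>0$ that does not depend on $\kappa_0$.

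For $i\le k<j$, (11) and (12) give $\mathrm E[|Q_{ij}|\mid\mathcal E_B]\lesssim s$. Here we use that $X_j$ is conditioned only on an event of probability at least $c$. By Markov's inequality, outside an event of conditional probability $C\kappa$, all these pairs have $|Q_{ij}|\le c_0^2\theta_1/8$. They then satisfy
$$|X_i-X_j|^2\ge2t+\frac{c_0^2\theta_1}8=2t+\frac{c_0^2s}{8\kappa}.$$
Choose $\kappa_0$ so small that $C\kappa\le c_1/2$ and the last quantity exceeds $D+4h$.

With conditional probability at least $c_1/2$, the first $k$ points now satisfy (6) and form a separate component throughout (9). Thus (10) holds for the whole sample. The events $\mathcal E_B$ are disjoint, so
$$\mathrm P(\operatorname{pers}_r\ge c\ell)\gtrsim\kappa^{-1/2}\kappa^{k/2}=\kappa^{r+1/2}.\qquad∎$$

Some input as strong as (F4) is necessary. The next proof does not use (F4).

**Proposition 7** *The lower bound on $\mathrm P(\Lambda_1\ne0)$ in Theorem 6, restricted to $N=4$ and $\kappa=1$, implies (F4) with an absolute constant in place of $8$.*

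**Proof** Let $X$ be centered and log-concave, and put $\sigma^2=\operatorname{Tr}\Sigma^2$ and $v^2=\operatorname{Var}|X|^2$. Four points carrying a loop can be labeled so that $|X_2-X_3|<|X_1-X_3|$ and $|X_1-X_4|<|X_2-X_4|$. Expanding the squares gives
$$\big||X_1|^2-|X_2|^2\big|\le4\max_{i\ne j}|\langle X_i,X_j\rangle|. \tag{13}$$
Each inner product has second moment $\sigma^2$. By Chebyshev's inequality and (F3), for every $T>0$,
$$\mathrm P(\Lambda_1\ne0)\le6T^{-2}+C\sqrt{T\sigma/v}.$$
A constant lower bound on the left side therefore forces $v\le C\sigma$.

For an arbitrary centered log-concave $Z$, apply this to $X=(Z,Z')$, where $Z'$ is an independent copy. Then $\theta_1=\theta_2$, so $\kappa=1$, and both $v^2$ and $\sigma^2$ are twice their values for $Z$. ∎

## 4. Consequences for correlated variables

We now specialize to $\mathrm E\|\Lambda_1\|_1$, the quantity studied in the financial applications.

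**Corollary 8** *Let $N\ge4$ and let $X$ be log-concave in $\mathbb R^m$, with unit variances, correlations $\rho_{ij}$ and $\theta_2>0$. The following hold with constants depending only on $N$.*

*(a) If all correlations equal $\rho\in[0,1)$, then*
$$\mathrm E\|\Lambda_1\|_1\asymp\frac{(1-\rho)^{5/2}}{(1+\rho\sqrt m)^{3/2}}.$$

*(b) If $\theta_1\le s$, then*
$$\mathrm E\|\Lambda_1\|_1\asymp1+\frac1m\sum_{i\ne j}\rho_{ij}^2.$$

*(c) If $m\ge4$ is even and the variables form two uncorrelated groups of equal size, with correlation $\rho\in[0,1]$ inside each group, then*
$$\mathrm E\|\Lambda_1\|_1\asymp1+m\rho^2.$$

*(d) In every case, $\mathrm E\|\Lambda_1\|_1\lesssim\theta_2\le m/2$.*

**Proof** Theorem 6 gives the order $\kappa^{3/2}s^2/t$.

In (a), $\theta_1=1+(m-1)\rho$ and the other eigenvalues equal $1-\rho$. Hence $s^2/t=1-\rho$ and $1/\kappa\asymp1+\theta_1/s\asymp(1+\rho\sqrt m)/(1-\rho)$.

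In (b), we have $\kappa=1$, $s^2\asymp\operatorname{Tr}\Sigma^2$ and $t\asymp\operatorname{Tr}\Sigma=m$.

In (c), $\theta_1=\theta_2\le s$, so (b) applies. Part (d) follows from $s^2\le\theta_2t$. ∎

A common correlation thus starts to suppress loops at $\rho\asymp m^{-1/2}$. In the bivariate case, the mean norm vanishes like $(1-\rho)^{5/2}$, whereas the bound of Aromi et al. (2021) gives $1-\rho$. With two groups, increasing the correlations raises the mean norm from order $1$ to order $m$, even for normal variables. By (d), no larger amplification is possible in the log-concave class.

**Remark 9** *The length $\ell$ in Theorem 6 is the same in every degree. For a normal vector with $\theta_1=\theta_2=1$ and all other eigenvalues tending to zero in a fixed dimension, $\mathrm E\|\Lambda_r\|_1$ stays bounded away from zero whenever $N\ge2r+2$. So $\theta_{r+1}$ does not control Vietoris–Rips holes of degree $r\ge2$.*

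**Remark 10** *The lower bound on the probability fails for multivariate Student laws. Let $X=RG$, where $G$ is standard normal in $\mathbb R^m$ and $R>0$ is independent of $G$, with a fixed atomless law of finite variance. Then $\kappa=1$. After division by $m$, the left side of (13) tends in probability to $|R_1^2-R_2^2|>0$, and the right side tends to zero. Hence the probability that four points carry a loop tends to zero as $m\to\infty$.*

The upper bound also changes outside the log-concave class. Its best dimension-free form is the following.

**Theorem 11** *Fix $N\ge4$ and a covariance matrix $\Sigma$. With the supremum over all distributions having covariance $\Sigma$,*
$$\sup\mathrm E\|\Lambda_1\|_1\asymp\min(\theta_1,t),$$
*where the constants depend only on $N$.*

**Proof** Center $X$ and use principal coordinates. Proposition 2(a) with $D=0$ gives $\operatorname{pers}_1^2\le2\max|Y_i-Y_j|^2$, whose mean is $\lesssim t$.

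Next, put $d_{ij}=(|X_i|^2+|X_j|^2)^{1/2}$. Every graph $\{d_{ij}\le\epsilon\}$ satisfies (H1), as one sees by taking a vertex of largest norm. The same interleaving argument gives
$$\operatorname{pers}_1\le2\max_{i\ne j}\big||X_i-X_j|-d_{ij}\big|\le4\max_{i\ne j}\frac{|\langle X_i,X_j\rangle|}{|X_j|},$$
with $0/0=0$. Given $X_j$, each ratio has second moment at most $\theta_1$. The upper bound now follows from (2).

For the lower bound, we may assume $a^2:=\min(\theta_1,t)>0$. Using independent random signs, define $X$ as follows:

- with probability $1/2$, $X=(\pm a/\sqrt2,0,\dots,0)$;
- with probability $1/4$, $X=(a/\sqrt t)(0,\pm\sqrt{\theta_2},\dots,\pm\sqrt{\theta_m})$;
- with probability $1/4$, $X$ is a centered normal vector, chosen to make the total covariance $\Sigma$.

The last choice is possible because the first two parts contribute a diagonal covariance that is at most $\Sigma/4$.

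With probability at least $c$, the sample consists, apart from repetitions, of both points of the first kind and two points of the second kind with nonpositive inner product. These form a quadrilateral with sides $a\sqrt{3/2}$ and diagonals at least $a\sqrt2$. Then $\operatorname{pers}_1\gtrsim a$, and (2) completes the proof. ∎

For $\theta_1=m$ and $\theta_2=\dots=\theta_m=1$, this supremum has order $m$. So no bound $C_N\theta_2$ holds for all distributions in all dimensions.

## 5. Concluding remarks

For independent log-concave samples of a fixed size, the covariance matrix determines the mean Vietoris–Rips landscape norm up to constants, in every positive degree and every dimension. Only three spectral quantities enter: $\theta_1$, $s$ and $t$. The suppression of loops described by Aromi et al. (2021) occurs when one eigenvalue dominates the $\ell^2$-norm of the others. Correlation spread over several comparable factors can have the opposite effect.

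We have not optimized the dependence of the constants on $N$, and those in the lower bound are very small. Our estimates therefore give orders of magnitude in $\Sigma$ and $m$. They do not give numerical predictions for a particular window, or growth rates as $N\to\infty$.
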